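\documentclass{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\ADS}{\emph{ADS}}
\newcommand{\Runtime}{\emph{Runtime}}
\newcommand{\eqdef}{\stackrel{\mathit{def}}{=}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Vehicles}{\mathcal{C}}
\newcommand{\NC}{\mathit{NC}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\Win}{\mathit{Win}}
\newcommand{\halt}{\mathit{halt}}
\newcommand{\Nx}{\mathsf{N}\,}
\newcommand{\Until}{\mathbin{\mathsf{U}}}

\begin{document}

\title{Exact Derivation of Free Space Policies\\ from Temporal Traffic Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Bozga and Sifakis coordinate an autonomous driving system (\ADS) through a
\Runtime\ that allocates free spaces to vehicles under assume-guarantee
contracts. They derive free space policies from one-step traffic rules
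bounding the speed of a single vehicle, and ask whether joint obligations of
several vehicles can be handled. We keep their contracts, for finitely many
vehicles on given finite itineraries, and give a derivation that is both
sound and complete.

A rule may be any formula of linear temporal logic over finite-valued signals
and polynomial constraints on the positions and speeds of any number of
vehicles. We compute exactly the states from which it can be enforced against
all vehicles that respect their contract. For safety rules we obtain the most
permissive policy. If these rules mention no signal set by the \Runtime, this
policy is a conjunction of independent guards, one per rule instance.

Specifications may also mention the free spaces, for example to require
arrival under progress assumptions. Synthesis then remains decidable if free
spaces are extended by a given minimal step, or if all constraints are
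difference constraints. It is undecidable in general. The main tool is an
algorithm for parity games in which one player moves a real vector that never
decreases.

\keywords{Autonomous driving systems \and Traffic rules \and Assume-guarantee
contract \and Maximally permissive policy \and Parity game \and Quantifier
elimination.}
\end{abstract}

\section{Introduction}

An autonomous driving system (\ADS) must obey traffic rules although its
vehicles are built independently and their controllers are largely unknown. A
coordinator for such a system has two duties. It must exclude the behaviors
that break a rule, and it should exclude as few others as possible, since
needless restrictions waste road capacity. This paper is about meeting both
duties by design.

Temporal logic is widely used to formalize traffic rules; see the
survey~\cite{MATB23}. Several works prove the correctness of a particular
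driving protocol. Responsibility-sensitive safety~\cite{SSS17} prescribes safe
distances and responses to their violation. The protocol of~\cite{CPCM20}
avoids collisions and is live in sparse traffic. The autopilots
of~\cite{BS24} are composed from safe policies for roads, mergers and
crossings. In these works the protocol is designed for given requirements, and
a new requirement calls for a new proof.

Synthesis instead takes the requirements as input. For finite systems,
supervisory control and shielding compute safe restrictions of a given
behavior~\cite{RW87,BKKW15}. Synthesis and shielding have been extended to
arithmetic predicates, provided that no predicate compares values at different
instants~\cite{RS23,RACSK25}. With such comparisons the problem is undecidable
in general. Decidable cases are obtained by allowing only comparisons between
variables and constants or, on finite traces, by bounding the length of the
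chains of comparisons~\cite{BP22,W25}. Our problem lies outside these cases.
Each position of a vehicle is compared with the previous one throughout an
infinite run, and the rules involve polynomial constraints.

Our starting point is the method of Bozga and Sifakis~\cite{BS22}. In each
cycle a \Runtime\ allocates to every vehicle a free space on its itinerary. A
vehicle guarantees that it remains able to stop within this space. The
\Runtime\ guarantees that free spaces do not cross and are never taken back.
The main result of~\cite{BS22} derives a free space policy from rules of the
form
\begin{equation}\label{eq:bs}
\Box\ \forall c_1\,\forall o_2\dots\forall o_k.\ \phi\Rightarrow\Nx\psi ,
\end{equation}
where $\Nx$ is the next modality and $\psi$ bounds the speed of the single
vehicle $c_1$. The derivation replaces constraints on speeds by constraints on
free spaces. Its correctness argument concerns rules that only bound speeds
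from above, and presupposes that the derived policy meets the \Runtime\
contract. The latter is verified for one list of rules, leaving out the rule
for traffic lights. The method does not determine whether a rule can be
enforced, or whether a more permissive policy exists. Its authors ask whether
it extends to joint obligations of several vehicles.

We answer this question and make the derivation exact. We keep both contracts
and consider finitely many vehicles on given finite itineraries. A traffic
rule is now any formula of linear temporal logic (LTL), or any
$\omega$-regular property, whose predicates are polynomial constraints on
positions and speeds and conditions on finite-valued signals. Signals may be
set by the environment or by the \Runtime. Our main result
(Theorems~\ref{thm:main} and~\ref{thm:local}) has three parts.
\begin{itemize}
\item The states from which a rule can be enforced against all vehicles
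respecting their contract form a computable semialgebraic set.
\item An enforceable safety rule has a computable greatest policy. It meets
the \Runtime\ contract and contains every policy that meets this contract and
enforces the rule.
\item For safety rules that mention no signal set by the \Runtime, the
greatest policy is a conjunction of guards. Each guard is computed from one
rule instance and the vehicles it mentions, whatever the size of the fleet.
\end{itemize}

We then turn to liveness, which needs assumptions on how vehicles use their
free spaces. For arbitrary $\omega$-regular specifications that may mention
free spaces, we give a sound and complete synthesis procedure for policies
that extend free spaces by a given minimal step (Theorem~\ref{thm:step}). No
minimal step is needed for difference constraints, which cover the traffic
rules listed in~\cite{BS22} (Proposition~\ref{prop:diff}). Two undecidability
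results delimit the method (Theorem~\ref{thm:undec}). The minimal step cannot
be dropped for general linear constraints, and exact sampled kinematics cannot
be added to the vehicle contract, even for safety rules.

The decision procedures rest on parity games in which one player moves a real
vector that never decreases. We solve them by an iteration over ideals whose
number of rounds is at most the number of control states
(Theorem~\ref{thm:game}). The use of ideals is borrowed from well-structured
transition systems~\cite{FG09}, although our order is not a well
quasi-ordering. For the related downward closed games of~\cite{ABO08}, safety
is decidable but weak parity is not. The one-player question of infinite
chains in a transitive relation is solved for linear arithmetic
in~\cite{BGLZ24}. Accepting an action when a fallback remains safe is the
principle of model predictive shielding~\cite{B21}. We show that for traffic
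rules the fallback of extending no free space loses nothing.

Sections~\ref{sec:maps} and~\ref{sec:model} recall maps and the dynamic model.
Section~\ref{sec:games} solves the games. Section~\ref{sec:policies} derives
free space policies from specifications, first for traffic rules and then for
liveness. Section~\ref{sec:limits} proves the undecidability results, and
Section~\ref{sec:discussion} discusses the scope of the work and open
questions.

\section{Maps and Itineraries}\label{sec:maps}

As in~\cite{BS22}, a map is a finite directed graph whose edges are road
segments of positive length, some of them grouped into junctions. Let
$\Vehicles$ be a finite set of vehicles. Each $c\in\Vehicles$ has a fixed
itinerary, a ride in the map of finite length $L_c$. We address its points by
their distance from the start. A placement of the vehicles is thus a vector
$x$ in the box
\[ Z\eqdef\prod\nolimits_{c\in\Vehicles}[0,L_c] . \]
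Vectors are compared componentwise. All numerical input data are rational.

A set is \emph{semialgebraic} if it is defined by a Boolean combination of
polynomial inequalities with rational coefficients. We also allow variables
with finite ranges. Computing such a set means computing a defining formula.
By Tarski's theorem~\cite{T51}, every first-order formula built from
semialgebraic conditions defines a semialgebraic set, which can be computed. A
\emph{difference constraint} compares a variable, or the difference of two
variables, with a rational constant.

Cut the itineraries at the vertices of the map. On each piece, the offset of
$c$ in its edge is $x_c$ plus a constant. Hence the location predicates
of~\cite{BS22} (being at an object, meeting it, sharing a junction, having
priority) are Boolean combinations of difference constraints. The map distance
from $c$ to $c'$ is infinite or of the form $x_{c'}-x_c+\mathit{const}$, by
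cases described by such constraints.

For $x\le\pi$ in $Z$, we write $\NC(x,\pi)$ if the rides $[x_c,\pi_c]$ are
pairwise \emph{non-crossing}: once their end points are removed, no two share
a position or a junction. We use only two facts about $\NC$. It is a
conjunction, over pairs of vehicles, of Boolean combinations of difference
constraints. It is also inherited by shorter rides:
\begin{equation}\label{eq:shrink}
\NC(x,\pi)\ \wedge\ x\le x'\le\pi\ \Longrightarrow\ \NC(x',\pi).
\end{equation}

\section{The Dynamic Model and its Contracts}\label{sec:model}

Vehicle $c$ has a position $x_c$, a speed $v_c\ge0$ and a \emph{limit
position} $\pi_c$. Its free space is the ride $[x_c,\pi_c]$. Its braking
function $B_c$ is an increasing bijection of $\Reals_{\ge0}$ with
semialgebraic graph, for example $B_c(v)=v^2/2b$. Throughout the paper,
\[ y_c\eqdef x_c+B_c(v_c) \]
denotes its \emph{stopping point}, and $y'$ is defined likewise from $x'$ and
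$v'$.

Signals such as lights and gates take values in two non-empty finite sets. The
environment sets $e\in\In$ and the \Runtime\ sets $u\in\Out$. In~\cite{BS22}
the policy chooses only free spaces, which is the case $|\Out|=1$. A
\emph{state} is a tuple $s=(x,v,e,u,\pi,\pi^-)$, where $\pi^-$ records the
limit positions under which the vehicles last moved.

\begin{definition}[cycle]\label{def:cycle}
A cycle from state $s$ consists of
\begin{itemize}
\item a \emph{move} $(x',v',e')$ of the vehicles and the environment, such that
\[ v'\ge0,\qquad x\le x',\qquad y'\le\pi ; \]
\item followed by a \emph{reply} $(u',\pi')$ of the \Runtime, such that
\[ \pi\le\pi'\in Z,\qquad \NC(x',\pi') . \]
\end{itemize}
The next state is $(x',v',e',u',\pi',\pi)$.
\end{definition}

These two conditions are the guarantees of the vehicle contract and of the
\Runtime\ contract in~\cite[Def.~1]{BS22}, written in coordinates. An initial
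state has $\pi^-=\pi$ and satisfies $x\le y\le\pi$ and $\NC(x,\pi)$. The last
two conditions then hold in all later states, as in~\cite[Thm.~1]{BS22}. A
move always exists, since vehicles may stand still. A reply always exists,
since $\pi'=\pi$ is allowed by~\eqref{eq:shrink}.

\begin{definition}[policy]
Fix an initial state. A \emph{policy} assigns a non-empty set of replies to
each finite history that it can produce and each subsequent move. Its
\emph{runs} are the infinite state sequences obtained from arbitrary moves and
replies taken in these sets. It \emph{enforces} a property if all its runs
satisfy it. An enforcing policy is \emph{greatest} if its runs include those
of every enforcing policy.
\end{definition}

Note that a policy respects the \Runtime\ contract by definition, and that it
must cope with every vehicle behavior allowed by the vehicle contract.

\section{Games Played within Fixed Free Spaces}\label{sec:games}

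While the limit positions are fixed, the vehicles advance in a box and the
\Runtime\ has finitely many choices in each cycle. We study this situation
abstractly.

\begin{definition}[monotone game]
A \emph{monotone game} on $Z$ consists of a finite set $Q$ of control states
with integer priorities, a finite set $A$ of \emph{letters}, and a set
$S_a\subseteq Z$ for each $a\in A$. A letter is a map from $Q$ to the
non-empty subsets of $Q$.

At position $(q,x)$, the opponent picks a letter $a$ and a point $x'\in S_a$
with $x'\ge x$. The \Runtime\ picks $q'\in a(q)$, and the play continues from
$(q',x')$. The \Runtime\ wins if the opponent cannot play, or if the largest
priority seen infinitely often is even. We write $\Win(x)$ for the set of $q$
such that the \Runtime\ has a winning strategy from $(q,x)$.
\end{definition}

The usual fixed-point iteration does not terminate on these games. On
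$[0,1]^2$, take $S_a=\{x_2=2x_1>0\}$ and $S_b=\{x_1=2x_2>0\}$, and let the
opponent aim at playing both letters infinitely often. Each alternation at
least doubles the smaller coordinate, so he fails from every point. Yet every
finite number of alternations is possible close enough to the origin. We
therefore reason on the limits of plays.

An \emph{ideal} is a product $D\subseteq Z$ of non-empty intervals, each of
the form $[0,z_c]$ or $[0,z_c)$. Ideals are closed under componentwise
maximum. The letters \emph{recurrent} in $D$ are
\[ A(D)\eqdef\{a\in A\mid \forall x\in D\ \exists x'\in D\cap S_a.\ x\le x'\} . \]
A map $X:Z\to2^Q$ is \emph{monotone} if $x\le x'$ implies
$X(x)\subseteq X(x')$. For such a map put $X(D)\eqdef\bigcup_{x\in D}X(x)$.
Taking the maximum of finitely many witnesses shows that
\begin{equation}\label{eq:large}
X(x')=X(D)\quad\text{for all $x'\in D$ above some point of $D$.}
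\end{equation}

For $K\subseteq Q$ and $\Lambda\subseteq A$, consider the following finite
parity game. At $q\in K$ the opponent picks $a\in\Lambda$, and the \Runtime\
picks $q'\in a(q)\cap K$. A player who cannot play loses. Let
$F(K,\Lambda)\subseteq K$ be the winning set of the \Runtime. It grows with
$K$ and shrinks as $\Lambda$ grows. As in every finite parity game, it is
computable, and a single memoryless strategy wins from all of its
elements~\cite{GTW02}. Define
\begin{equation}\label{eq:iter}
X_0(x)\eqdef Q,\qquad
X_{i+1}(x)\eqdef\bigcap_{D\text{ ideal},\ x\in D}F\bigl(X_i(D),A(D)\bigr).
\end{equation}

\begin{lemma}\label{lem:stop}
Each $X_i$ is monotone, and $X_{i+1}(x)\subseteq X_i(x)$ for all $x$. Moreover,
$X_{n+1}=X_n$ for $n=|Q|$.
\end{lemma}
\begin{proof}
If $x\le x'$, every ideal containing $x'$ contains $x$. This gives
monotonicity. For $D=[0,x]$ we have $X_i(D)=X_i(x)$, which gives the
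inclusion. We now show by induction on $i\ge1$ that
\[ X_i(x)\ne X_{i-1}(x)\ \Longrightarrow\ |X_i(x)|\le n-i . \]
This is clear for $i=1$. Let $i\ge1$ and suppose that $X_{i+1}(x)\ne X_i(x)$.
By~\eqref{eq:iter}, some ideal $D$ containing $x$ satisfies
$X_i(D)\ne X_{i-1}(D)$. By~\eqref{eq:large}, there is $x'\in D$ with $x'\ge x$
such that $X_i(x')=X_i(D)$ and $X_{i-1}(x')=X_{i-1}(D)$. The induction
hypothesis gives $|X_i(x')|\le n-i$. Since
$X_{i+1}(x)\subsetneq X_i(x)\subseteq X_i(x')$, we get
$|X_{i+1}(x)|\le n-i-1$.

For $i=n+1$ the bound is negative, so $X_{n+1}=X_n$. \qed
\end{proof}

\begin{theorem}\label{thm:game}
In every monotone game, $\Win=X_{|Q|}$. Suppose that the conditions $x\in S_a$
are semialgebraic in $x$ and some real parameters. Then the conditions
$q\in\Win(x)$ are semialgebraic in $x$ and these parameters, and can be
computed.
\end{theorem}
\begin{proof}
Write $X=X_{|Q|}$.

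(a) \emph{$\Win(x)\subseteq X_i(x)$ for all $x$ and $i$.} We use induction on
$i$, the case $i=0$ being trivial. Let $q\in\Win(x)$, and let $D$ be an ideal
containing $x$. Then $q\in X_i(D)$. The \Runtime\ plays the finite game for
$(X_i(D),A(D))$ by simulating a play of the monotone game from $(q,x)$ that
stays in $D$. When the opponent picks $a\in A(D)$, there is a point
$x'\in D\cap S_a$ above the current one. The \Runtime\ submits $(a,x')$ to its
winning strategy and copies the answer $q'$. The parity condition does not
depend on finite prefixes, so
\[ q'\in\Win(x')\subseteq X_i(x')\subseteq X_i(D) . \]
The answer is thus legal in the finite game, and the play is won. Hence
$q\in F(X_i(D),A(D))$ for every $D$ containing $x$, that is,
$q\in X_{i+1}(x)$.

(b) \emph{$X(x)\subseteq\Win(x)$.} Call $(K,\Lambda)$ \emph{good} if
$F(K,\Lambda)=K$. For each good pair, fix a memoryless strategy
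$\sigma_{K,\Lambda}$ that wins the finite game from all of $K$. Let $D$ be an
ideal. Each $q\in X(D)$ lies in $X(x)$ for some $x\in D$. By
Lemma~\ref{lem:stop} and~\eqref{eq:iter}, it lies in $F(X(D),A(D))$. Therefore
\begin{equation}\label{eq:good}
(X(D),\Lambda)\text{ is good for every ideal $D$ and every }\Lambda\subseteq A(D).
\end{equation}
If $x'\in S_a$, then $a$ is recurrent in $[0,x']$, so $(X(x'),\{a\})$ is good.

The \Runtime\ stores a set $\Lambda$ of letters, initially empty, and
maintains the invariant $q\in X(x)$. When the opponent picks $(a,x')$, let
$K=X(x')$. If $(K,\Lambda\cup\{a\})$ is good, the \Runtime\ adds $a$ to
$\Lambda$. Otherwise it \emph{resets} $\Lambda$ to $\{a\}$. In both cases
$(K,\Lambda)$ is now good, $a\in\Lambda$ and $q\in X(x)\subseteq K$. The
\Runtime\ answers according to $\sigma_{K,\Lambda}$. The answer lies in $K$,
which preserves the invariant.

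Consider an infinite play with points $x^0\le x^1\le\cdots$. The set
$D=\bigcup_t[0,x^t]$ is an ideal, and every letter played infinitely often
belongs to $A(D)$. So there is a time $T$ after which $X(x^t)=X(D)$ and only
letters of $A(D)$ are played. If a reset occurs after $T$, then
$\Lambda\subseteq A(D)$ from then on, and~\eqref{eq:good} excludes a further
reset. Hence there are finitely many resets, and $\Lambda$ is eventually
constant. A suffix of the play thus follows the single strategy
$\sigma_{X(D),\Lambda}$ against letters of $\Lambda$, and the play is won.

(c) \emph{Computability.} An ideal is described by a vector $z\in Z$ and the
finite choice of its half-open intervals. In these terms $x\in D$ and
$a\in A(D)$ are first-order conditions. So is $q\in X_i(D)$, provided that
$q\in X_i(x)$ is. Since $F$ is a computable finite table, \eqref{eq:iter}
gives a first-order definition of $q\in X_{i+1}(x)$. We apply Tarski's theorem
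in each of the $|Q|$ rounds. \qed
\end{proof}

Note that the strategy in (b) needs only the finite memory $\Lambda$, a simple
form of the appearance records used for Muller games~\cite{GTW02}.

\section{Exact Free Space Policies for Traffic Rules}\label{sec:policies}

We first define the specifications and reduce the search for a policy to
monotone games. We then treat traffic rules and liveness requirements in turn.

\subsection{Writing Specifications}

\begin{definition}[specification, traffic rule]
A \emph{specification} is an $\omega$-regular property of the successive truth
values of finitely many semialgebraic predicates on states. It is a
\emph{traffic rule} if these predicates mention only $x$, $v$, $e$ and $u$.
\end{definition}

Every LTL formula over such predicates is a specification. Every specification
can be translated into a deterministic parity automaton~\cite{VW94,GTW02}. We
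write $Q$ for its set of states and $\tau(q,s)$ for the successor of $q$ on
reading the truth values at $s$. A \emph{safety rule} is a traffic rule given
by a \emph{monitor}, a deterministic automaton with an absorbing state $\bot$
that accepts exactly when $\bot$ is never entered. All safety formulas of LTL
have monitors~\cite{KV01}.

Quantifiers over vehicles and fixed objects are expanded into finite
conjunctions and disjunctions. In particular, a rule of the
form~\eqref{eq:bs} gives one safety rule, called an \emph{instance}, for each
tuple of objects. All rules in~\cite[Table~2]{BS22} are covered. Two of them
compare the waiting times of two vehicles. A waiting time grows by one period
if $v_c=v'_c=0$ and is reset to zero otherwise. A monitor can therefore track
the comparison by storing its last result and the last truth values of $v_c=0$
for the two vehicles.

\subsection{Deriving Winning Conditions from Specifications}

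Fix a specification and its automaton. A \emph{configuration} is a triple
$(q,x,\pi)$ with $q\in Q$, $x\le\pi$ and $\NC(x,\pi)$. The configuration of a
history consists of the automaton state reached after reading it and the last
values of $x$ and $\pi$. It determines which continuations are possible and
which of them are accepted. A policy \emph{wins} from a configuration if all
continuations that it produces are accepted. Let $W$ be the set of
configurations from which some policy wins. The specification can be enforced
exactly when the initial configuration is in $W$.

Let $\rho>0$ be rational. A reply is a \emph{$\rho$-extension} if $\pi'\ne\pi$
and, for every vehicle $c$,
\[ \pi'_c=\pi_c\quad\text{or}\quad\pi'_c\ge\min(\pi_c+\rho,L_c) . \]
A policy has \emph{step $\rho$} if each of its replies keeps $\pi$ or is a
$\rho$-extension. Let $W^\rho_m$ be the set of configurations from which some
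policy of step $\rho$ wins with at most $m$ extensions on each run. The set
$W_0\eqdef W^\rho_0$ does not depend on $\rho$.

\begin{lemma}\label{lem:wm}
For every $m\ge0$, the set $W^\rho_m$ is semialgebraic and computable. One can
also compute a policy of step $\rho$, with finite memory and semialgebraic
sets of replies, that wins from $W^\rho_m$ with at most $m$ extensions.
\end{lemma}
\begin{proof}
We use induction on $m$, with $W^\rho_{-1}\eqdef\emptyset$. We build a
monotone game with parameter $\pi$. As in the Boolean abstraction
of~\cite{RS23}, moves are classified by the choices they leave to the
\Runtime.

Add to $Q$ a state $\top$ of even priority. Consider a triple $(x',v',e')$
with $x'\in Z$, $v'\ge0$ and $y'\le\pi$. Its letter $a$ has
$a(\top)=\{\top\}$. For $q\in Q$, the set $a(q)$ consists of
\begin{itemize}
\item the states $\tau\bigl(q,(x',v',e',u',\pi,\pi)\bigr)$ for $u'\in\Out$;
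\item the state $\top$, if some reply $(u',\pi')$ is a $\rho$-extension with
\[ \bigl(\tau(q,(x',v',e',u',\pi',\pi)),\,x',\,\pi'\bigr)\in W^\rho_{m-1} . \]
\end{itemize}
Let $S_a$ be the set of $x'$ such that some triple $(x',v',e')$ has letter
$a$. There are finitely many possible letters. By the induction hypothesis,
$x'\in S_a$ is a computable semialgebraic condition on $(x',\pi)$. We claim
that a configuration $(q,x,\pi)$ is in $W^\rho_m$ if and only if
$q\in\Win(x)$.

Suppose that $q\in\Win(x)$. The \Runtime\ reads each move as the choice of
$x'$ and of the associated letter, and consults its winning strategy. If the
strategy picks $q'\in Q$, it keeps $\pi$, as~\eqref{eq:shrink} allows, and
chooses $u'$ that yields $q'$. If the strategy picks $\top$, it makes a
corresponding extension and continues with the policy for $W^\rho_{m-1}$.
Every resulting run is accepted and has at most $m$ extensions.

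Conversely, take a policy witnessing $(q,x,\pi)\in W^\rho_m$. When the
opponent picks $(a,x')$, submit to this policy a triple $(x',v',e')$ with
letter $a$. This is a legal move, since $x'$ is above the current point. If
the reply keeps $\pi$, pick the resulting automaton state. If it is an
extension, the resulting configuration is in $W^\rho_{m-1}$, so pick $\top$.
This strategy wins the monotone game.

The claim and Theorem~\ref{thm:game} give the first assertion. With the
strategy from the proof of that theorem, the policy described above stores
only $m$, $q$ and $\Lambda$, and all its tests are semialgebraic. \qed
\end{proof}

\subsection{Correctness and Maximality of the Derived Policies}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For every traffic rule, the following hold.
\begin{enumerate}
\item[(i)] $W=W_0$. Hence $W$ is a computable semialgebraic set, and it is
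decidable whether the rule can be enforced from a given initial state.
\item[(ii)] If the rule is a safety rule and the initial configuration is in
$W$, then allowing exactly the replies that lead into $W$ defines the greatest
policy enforcing it.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Clearly $W_0\subseteq W$. Let a policy $P$ win from $(q,x,\pi)$. The
\Runtime\ runs $P$ on a virtual history with the same moves as the actual one.
It outputs the signals chosen by $P$, but keeps the actual limit positions at
$\pi$. The virtual limit positions are always at least $\pi$, so every actual
move is legal in the virtual history. The virtual run is therefore a run of
$P$ and is accepted. The two runs agree on $x$, $v$, $e$ and $u$, so the
actual run is accepted too. Thus $W\subseteq W_0$, and Lemma~\ref{lem:wm}
applies.

(ii) Every history produced by a winning policy has its configuration in $W$.
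In particular, from a configuration in $W$ every move has a reply leading into
$W$. So the stated sets of replies are non-empty and define a policy. Its runs
stay in $W$, which contains no configuration with $q=\bot$. It therefore
enforces the rule. Any other enforcing policy also stays in $W$, so all its
replies are allowed. \qed
\end{proof}

Note that fixed limit positions serve only as a test. The greatest policy
allows any extension after which the \Runtime\ could safely stop extending.

Theorem~\ref{thm:main} works on the whole fleet at once. When the rules do not
mention $u$, the computation splits. Consider such a safety rule that mentions
$k$ vehicles and has a monitor with $n$ states. Its \emph{guard} $G(q,x,\pi)$
is the formula
\begin{equation}\label{eq:guard}
\begin{split}
\forall\mu^1\dots\mu^{n-1}.\ \
&\Bigl(x\le x^1\le\dots\le x^{n-1}\ \wedge\
\bigwedge\nolimits_j\,(v^j\ge0\wedge y^j\le\pi)\Bigr)\\
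&\Longrightarrow\ \tau(q,\mu^1\dots\mu^{n-1})\ne\bot ,
\end{split}
\end{equation}
where $\mu^j=(x^j,v^j,e^j)$ and all vectors are restricted to the $k$
vehicles. It has a single block of $2k(n-1)$ real quantifiers, which can be
eliminated offline.

\begin{theorem}\label{thm:local}
Let $R_1,\dots,R_p$ be safety rules that do not mention $u$, with guards
$G_1,\dots,G_p$. For their conjunction, a configuration
$((q_1,\dots,q_p),x,\pi)$ is in $W$ if and only if
$\bigwedge_i G_i(q_i,x,\pi)$ holds.

If the guards hold initially, the greatest policy allows exactly the replies
after which they all hold. The reply $\pi'=\pi$ is always allowed.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main}(i), and since $u$ is irrelevant, a configuration is
outside $W$ exactly when some finite sequence of moves under fixed $\pi$ leads
some monitor $i$ to $\bot$. Such a sequence restricts to the vehicles of
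$R_i$. Conversely, a sequence for these vehicles extends to the fleet by
letting the others stand still.

Take a shortest sequence $\mu^1\dots\mu^l$ that leads monitor $i$ from $q_i$
to $\bot$, and put $x^0=x$. Suppose that the monitor is in the same state
after $j$ and after $j'$ moves, with $0\le j<j'\le l$. Then $j'<l$, by
minimality. Deleting $\mu^{j+1}\dots\mu^{j'}$ leaves a legal sequence, because
$x^j\le x^{j'+1}$ and $\pi$ is fixed. It still leads to $\bot$, a
contradiction. So $l$ is smaller than the number $n$ of states of the monitor.
As $\bot$ is absorbing, the sequence can be padded to length $n-1$. Hence such
a sequence exists exactly when $G_i$ fails.

The description of the policy follows from Theorem~\ref{thm:main}(ii).
Finally, if no sequence of moves under $\pi$ leads to $\bot$, the same is true
after one such move. So keeping $\pi$ is allowed. \qed
\end{proof}

Note that these rules never interfere: if each can be enforced from an initial
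state, so can their conjunction. Adding a rule or a vehicle only adds guards.
For a fixed map and fixed universally quantified rules on at most $k\ge2$
vehicles, checking a reply takes $O(|\Vehicles|^k)$ evaluations of guards and
non-crossing conditions.

\begin{example}[a joint obligation]\label{ex:joint}
The discussion in~\cite{BS22} proposes to bound the speed difference of nearby
vehicles. For two parallel lanes with a common coordinate, this is the rule
\[ \Box\,\bigl(|x_1-x_2|\le d\ \Rightarrow\ |v_1-v_2|\le\kappa\bigr),\qquad d,\kappa>0 . \]
Its monitor has two states, so one move suffices in~\eqref{eq:guard}. The
contract lets vehicle~2 stop anywhere in $[x_2,\pi_2]$. It lets vehicle~1
exceed speed $\kappa$ exactly at the points of $[x_1,\pi_1-B_1(\kappa))$. For
$q\ne\bot$, the guard is therefore
\[ \pi_1-x_1\le B_1(\kappa)\ \ \vee\ \ x_1>\pi_2+d\ \ \vee\ \ \pi_1-B_1(\kappa)\le x_2-d , \]
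together with the symmetric condition. By maximality, every enforcing policy
keeps both speeds at most $\kappa$ whenever a move leaves the vehicles within
distance $d$. Doing better requires a further assumption on the vehicles, such
as the absence of laziness suggested in~\cite{BS22}.
\end{example}

\begin{example}[a traffic light]
For one vehicle and a light at coordinate $\lambda$, we write the traffic
light rule of~\cite{BS22} as
\[ \Box\,\bigl(x<\lambda\ \wedge\ \mathit{red}\ \wedge\ y\le\lambda\ \Rightarrow\ \Nx y\le\lambda\bigr). \]
Suppose that the environment sets the color freely. If $x<\lambda<\pi$, the
vehicle can stand still until the light is red and then choose $y>\lambda$.
Otherwise no new violation is possible under fixed $\pi$. So on histories
without violation, the guard is $x\ge\lambda\vee\pi\le\lambda$. A vehicle must
then stop at the light before it is allowed beyond it, even on green.
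Substituting $\pi$ for $y$ in the rule would permit $x<\lambda<\pi$, and so
would not enforce it. This confirms that the rule needs the additional
assumptions mentioned in~\cite{BS22}.

Suppose instead that the \Runtime\ sets the color. It can then keep the light
green, and $W$ requires $\pi\le\lambda$ only when the precondition currently
holds. Theorem~\ref{thm:main} gives the exact condition when several lights
must also exclude one another.
\end{example}

\subsection{Free Space Policies with Liveness Guarantees}\label{sec:live}

Definition~\ref{def:cycle} lets a vehicle stand still forever. Progress thus
depends on assumptions relating motion to free space. These are
specifications, but not traffic rules. For instance, the non-blocking vehicle
contract of~\cite{BS22} is
$\Box(\pi_c-x_c\ge f_{\min}\Rightarrow\Nx v_c>0)$. A bound on laziness for
Example~\ref{ex:joint} can be given by finitely many formulas
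$\Box(v_c\ge w\wedge\pi_c-x_c\ge f\Rightarrow\Nx v_c\ge w')$. The specification
\begin{equation}\label{eq:live}
R\ \wedge\ \Bigl(\bigwedge\nolimits_c\Box\Diamond\,(x_c=\pi^-_c)\ \Rightarrow\
\Diamond\bigwedge\nolimits_c x_c=L_c\Bigr)
\end{equation}
requires a safety rule $R$ unconditionally. It also requires all vehicles to
arrive, provided that each one uses up its free space infinitely often.

\begin{theorem}\label{thm:step}
For every specification and every rational $\rho>0$, the configurations from
which some policy of step $\rho$ wins form a computable semialgebraic set. One
can compute such a policy, with finite memory and semialgebraic sets of
replies, that wins from all of them.
\end{theorem}
\begin{proof}
Every $\rho$-extension decreases the non-negative integer
$\sum_c\lceil(L_c-\pi_c)/\rho\rceil$. So a policy of step $\rho$ makes at most
$M=\sum_c\lceil L_c/\rho\rceil$ extensions on any run. The required set is
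$W^\rho_M$, and Lemma~\ref{lem:wm} applies. \qed
\end{proof}

Note that positions, speeds and limit positions still range over the reals.
Neither the number of cycles nor the number of signal changes is bounded.

The step is unnecessary for the predicates in~\cite[Table~2]{BS22}. By
Section~\ref{sec:maps}, comparing $B_c(v_c)$ with a map distance from $c$
amounts to difference constraints on $y_c$ and $x$. A speed bound $v_c\le w$
is the difference constraint $y_c-x_c\le B_c(w)$, provided that $B_c(w)$ is
rational. The region construction of Alur and Dill~\cite{AD94} then applies.

\begin{proposition}\label{prop:diff}
Suppose that the predicates of a specification are Boolean combinations of
conditions on signals and of difference constraints on the coordinates of $x$,
$y$, $\pi$ and $\pi^-$. Then it is decidable whether some policy, with no
restriction on its step, enforces it from a given initial state.
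\end{proposition}
\begin{proof}
Since each $B_c$ is a bijection, we may use $y$ in place of $v$. A move is
then a choice of $e'$ and of $x\le x'\le y'\le\pi$. Rescale so that the $L_c$
and all constants in $\NC$ and in the predicates are integers. Call two states
equivalent if they have the same signals and satisfy the same difference
constraints with integer constants. Do the same for pairs formed by a state
and a move. All coordinates are bounded, so there are finitely many classes.

Equivalent tuples have the same integer parts, the same integer coordinates
and the same order of fractional parts. By linear interpolation, one is mapped
to the other by an increasing bijection $h$ of $\Reals$ with $h(0)=0$ and
$h(t+1)=h(t)+1$, applied to each coordinate. Both $h$ and $h^{-1}$ preserve
all difference constraints with integer constants. Hence they preserve moves,
replies, predicates and classes. The equivalence is thus a bisimulation, and
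its quotient is computable by Tarski's theorem. The product of the quotient
with the automaton is a finite parity game with the same winner. \qed
\end{proof}

\section{Limits of the Method}\label{sec:limits}

We show that two restrictions cannot be removed. One is the minimal step in
Theorem~\ref{thm:step}. The other is that the vehicle contract does not tie
displacement to the period $\Delta t$. The speed policy
of~\cite[Sect.~4]{BS22} does so, as it satisfies
\begin{equation}\label{eq:kin}
v'_c=0\quad\text{or}\quad x'_c-x_c=(v_c+v'_c)\,\Delta t/2 .
\end{equation}

\begin{theorem}\label{thm:undec}
The existence of an enforcing policy is undecidable in each of the following
cases, even if all constraints in the specification are linear.
\begin{enumerate}
\item[(i)] There are twelve vehicles, the step is unrestricted, and the
specification is~\eqref{eq:live}, where $R$ is a conjunction of rules
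$\Box(\phi\Rightarrow\Nx\psi)$ on $x$ and $u$.
\item[(ii)] There are three vehicles, moves must also satisfy~\eqref{eq:kin},
and the specification is a safety rule written in LTL.
\end{enumerate}
\end{theorem}
\begin{proof}
We reduce from the halting problem for deterministic two-counter machines
started with zero counters~\cite{M67}. Counters are encoded by powers of two,
as is usual for hybrid systems~\cite{HKPV98}. For an instruction
$\ell\ne\halt$ and $r=(r_0,r_1,r_2)$ with positive coordinates, define
$(\ell,r)\vdash(\ell',r')$ as follows. Execute $\ell$, reading ``counter $i$
is zero'' as $r_i=r_0$, and let $\ell'$ be the next instruction. Put
$r'_0=r_0/4$. For $i=1,2$, let $r'_i$ be $r_i/8$, $r_i/4$ or $r_i/2$,
according as counter $i$ is incremented, unchanged or decremented.

The relation $\vdash$ is deterministic and is defined by linear constraints.
Let $(\ell^t,r^t)$ be its orbit from the initial instruction $\ell^0\ne\halt$
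and $r^0=(1,1,1)$. After $t$ steps the machine is at $\ell^t$, and its
counters $n_1,n_2$ satisfy $r^t=4^{-t}(1,2^{-n_1},2^{-n_2})$. The coordinates
of $r^t$ are positive and strictly decreasing in $t$. In both cases the
vehicles use disjoint roads of length~$1$, so $\NC$ always holds.

(i) The vehicles form two banks, numbered $0$ and $1$, of three pairs each. A
bank \emph{holds} $r$ if both vehicles of its pair $i$ are at $1-r_i$, for
$i=0,1,2$. The signal $u=(j,\ell)$ names a bank and an instruction. Initially
$x=v=\pi=0$ and $u=(0,\ell^0)$. For each $j$ and each $\ell\ne\halt$, the rule
$R$ contains
\[ \Box\,\bigl(u=(j,\ell)\Rightarrow\Nx\psi_{j,\ell}\bigr) . \]
Here $\psi_{j,\ell}$ says that bank $j$ holds some $r$, and that either
$u=(j,\ell)$, or $u=(1-j,\ell')$ and bank $1-j$ holds $r'$ with
$(\ell,r)\vdash(\ell',r')$.

Suppose that the machine halts. While $u=(j,\ell^t)$ with $\ell^t\ne\halt$,
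bank $j$ holds $r^t$ and has no free space. The \Runtime\ sets the limit
positions of the other bank to $1-r^{t+1}$, which is legal as the $r^t$
decrease. Once that bank holds $r^{t+1}$, it switches to $u=(1-j,\ell^{t+1})$.
On reaching $\halt$, it keeps $u$ and sets all limit positions to~$1$. Every
run satisfies $R$. Under the assumption in~\eqref{eq:live}, each phase ends
and all vehicles arrive.

Suppose that the machine does not halt, and consider any policy enforcing $R$.
We claim that in every state of its runs there are $j$ and $t$ such that
$u=(j,\ell^t)$ and bank $j$ holds $r^t$. This is true initially. In such a
state no vehicle of bank $j$ has free space. Otherwise it could advance alone,
and $\psi_{j,\ell^t}$ would fail for every reply. So bank $j$ still holds
$r^t$ in the next state, and $\psi_{j,\ell^t}$ gives the claim there. As
$r^t$ is positive, the vehicles never all arrive. A run in which they always
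move to their limit positions then violates~\eqref{eq:live}.

(ii) Take $\Delta t=2$, $B_c(v)=v^2$, $|\Out|=1$ and $\pi=(1,1,1)$. The
\Runtime\ has no choice, so a rule can be enforced exactly when no run
violates it. Put $\alpha=1-x+v$ and $\beta=1-x-v$, componentwise. For a move
with positive speeds, \eqref{eq:kin} says that $\alpha'=\beta$. Let $e$ range
over the instructions. Let $\chi_{\ell'}$ say that all three speeds are
positive and that $(e,\alpha)\vdash(\ell',\beta)$. The safety rule is
\[ \neg\Bigl(\bigl(\textstyle\bigvee_{\ell'}(\chi_{\ell'}\wedge\Nx e=\ell')\bigr)\ \Until\ e=\halt\Bigr), \]
and the initial state has $e=\ell^0$, $\alpha=r^0$ and $\beta=r^1$.

Suppose that a run satisfies the until formula, with $e=\halt$ at time $T$.
All speeds are positive before $T$. By induction on $t<T$, at time $t$ we have
$e=\ell^t$, $\alpha=r^t$ and $\beta=r^{t+1}$, and at time $t+1$ we have
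$e=\ell^{t+1}$. So the machine halts.

Conversely, suppose that $\ell^T=\halt$. For $t<T$ put
\[ x^t=1-\tfrac12(r^t+r^{t+1}),\qquad v^t=\tfrac12(r^t-r^{t+1}),\qquad e^t=\ell^t . \]
Then $0<v^t\le1-x^t\le1$, so $y^t\le1$. Also $x^{t+1}-x^t=v^t+v^{t+1}$ for
$t+1<T$. These moves are therefore legal. At time $T$, let the vehicles stop
at $y^{T-1}$ and let $e=\halt$. This violates the rule. \qed
\end{proof}

\section{Discussion}\label{sec:discussion}

Under the contracts of~\cite{BS22}, a traffic rule determines exactly the
configurations from which the \Runtime\ can enforce it, and this set can be
computed. For safety rules it yields the greatest policy, with no separate
proof of conformance to the \Runtime\ contract. Joint obligations, rules with
memory and controlled traffic lights are treated in the same way. An
allocation strategy aimed at throughput or fairness is safe as long as it
chooses among the allowed replies.

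Maximality is relative to the contracts. A \Runtime\ that knows more about its
vehicles may be able to allow more. Knowledge that can be written as a
specification is handled in Section~\ref{sec:live}, and
Theorem~\ref{thm:undec}(ii) shows that exact sampled kinematics cannot be
handled in general. We have not implemented the procedures. Only the guards of
Theorem~\ref{thm:local} are computed independently of the size of the fleet.
The other procedures work on all vehicles at once, and we make no claim about
their efficiency.

Several questions remain open. The first is the complexity of monotone games.
The second is to find conditions under which rules with controlled signals
split into local guards, for example one per junction. The third concerns
liveness. Theorem~\ref{thm:undec}(i) uses vehicles that eventually reach their
limit positions exactly. We do not know whether arrival under safety rules is
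decidable, without a minimal step, when vehicles only promise to come within
$f_{\min}$ of them.

\end{document}
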